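\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\T}{\top}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ran}{\R_{\mathrm{an,exp}}}

\title{Sub-optimality of Closed-Form Controllers\\
for Quadratic Control from Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

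\begin{document}
\maketitle

\begin{abstract}
We study the form of the optimal policy for a linear system with Gaussian noise, quadratic cost and bilinear observations. Sattar, Choi, Jedra, Fazel and Dean used a scalar system with two remaining decisions to show that this policy need not be affine in the state estimate, and asked for the optimal law over longer horizons. We treat all dimensions and horizons, under a condition that holds whenever the state matrix is invertible and the input matrix has full column rank. For every such system with a nonzero bilinear term and a generic error covariance, the optimal policy is not affine at any stage before the last. With three or more decisions remaining, and for almost all noise and cost data, it has no closed form: it cannot be built from finitely many algebraic operations, exponentials, logarithms, case distinctions and finite-dimensional minimizations. The threshold of three decisions is sharp. Both results come from an expansion of the optimal input at large estimates, which we determine to all orders and prove to be divergent.
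\end{abstract}

\section{Introduction}
When an actuator also sets the gain of a sensor, each input determines both where the state goes and how much is learned about it. A linear system whose output is bilinear in the input and the state is a minimal model of this coupling. Its posterior is still Gaussian and is given by explicit Kalman recursions. One might therefore hope for an explicit optimal controller, as in linear quadratic Gaussian (LQG) control. This paper shows that typically there is none.

The closest work is that of Sattar et al.~\cite{SCJ}. Their Theorem~1 says that, for horizon $T$, the optimal policy at times $t\le T-2$ is in general not affine in the estimate. The proof treats scalar systems at time $T-2$, where the optimal input is a root of a quintic. Their Theorem~2 solves this quintic in a special case with $T=2$, and they leave the optimal law for $T>2$ open. Later work addresses design and performance. Cao et al.~\cite{Cao} propose model predictive control (MPC) on a deterministic surrogate of the belief dynamics. Maynard-Zhang et al.~\cite{MZ} find scalar systems in which certainty equivalence loses $\Omega(T)$ against the optimum. See~\cite{survey} for an overview. These results do not determine which functions can be optimal.

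A dual effect in the sense of Bar-Shalom and Tse~\cite{BT} does not by itself make certainty equivalence sub-optimal~\cite{DY,WJH}, so even non-affinity needs a separate argument. In decentralized control, non-affinity goes back to Witsenhausen~\cite{Wit}. A recent preprint~\cite{WitCF} states that the optimal controller in his problem is either linear or has no closed form. Our problem has a single controller with perfect recall.

We borrow two ideas. The first, due to van den Dries, Macintyre and Marker~\cite{DMM97}, is that a divergent asymptotic series rules out a large class of formulas. Kaiser and Ruppert~\cite{KR} apply it to Gaussian integrals. The second, used by P\'erez-Marco~\cite{PM} for normal forms and going back to Ilyashenko, is that a series whose coefficients have linearly growing degree in a parameter either always converges or almost never does. Our task is to carry such a series through a nonconvex dynamic program and to show that its divergence survives all cancellations.

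\emph{Contributions:} (i) We extend the non-affinity theorem of~\cite{SCJ} to every dimension, every time $t\le T-2$, and every system satisfying our assumptions with a nonzero bilinear term. (ii) For $t\le T-3$ and almost all data, we replace ``not affine'' by ``not of closed form''. This gives a negative answer to the open problem of~\cite{SCJ}, read as a request for a formula. (iii) For every horizon, we give a recursion that computes the optimal input to all orders at large estimates.

\section{Preliminaries and Problem Setting}
\emph{Notations:} The Euclidean norm is $|\cdot|$. A \emph{proper algebraic set} is the zero set of a nonzero polynomial, and ``almost every'' refers to Lebesgue measure. A rational function is \emph{regular} at a point if it can be written with a denominator that does not vanish there. We write $[\tau^i]f$ for the coefficient of $\tau^i$ in $f$, and set $(-1)!!=1$.

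\subsection{Bilinear Observation Optimal Control Problem}
As in~\cite{SCJ}, the state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$ obey
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(u_t)x_t+z_t,
\end{equation}
where $C(u):=C_0+c(u)$ and $c(u):=\sum_{k=1}^p(u)_kC_k$. The input $u_t$ is a measurable function of $\Ical_t:=(u_0,y_0,\dots,u_{t-1},y_{t-1})$, chosen to minimize
\begin{equation}\label{eq:cost}
\E\Big[x_T^\T Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\T Qx_t+u_t^\T Ru_t\big)\Big].
\end{equation}

\begin{assumption}\label{as:1}
The vectors $x_0\sim\Ncal(\hat x_0,\Sigma_0)$, $w_t\sim\Ncal(0,\Sigma_w)$ and $z_t\sim\Ncal(0,\Sigma_z)$ are independent, and $\Sigma_0,\Sigma_w,\Sigma_z,Q,Q_T,R\succ0$.
\end{assumption}

Let $\nu:=\max_{u\in\R^p}\rank c(u)$, so that $\nu\ge1$ exactly when one of $C_1,\dots,C_p$ is nonzero. Let $\Vcal$ be the range of $R^{-1}B^\T$.

\begin{assumption}\label{as:2}
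The matrix $A$ is invertible, and $\rank c(u)=\nu$ for some $u\in\Vcal$.
\end{assumption}

The first condition holds for every sampled continuous-time system. The second is automatic if $B$ has full column rank. We need no stability, controllability or observability.

\subsection{Input-Dependent State Estimation}
Given $\Ical_s$, the state has law $\Ncal(\hat x_s,\Sigma_s)$~\cite[Lemma~1]{SCJ}. The Kalman filter reads
\begin{equation}\label{eq:KF}
\begin{aligned}
\Pi_s&=\big(\Sigma_s^{-1}+C(u_s)^\T\Sigma_z^{-1}C(u_s)\big)^{-1},&
\Sigma_{s+1}&=A\Pi_sA^\T+\Sigma_w,\\
N_s&=A(\Sigma_s-\Pi_s)A^\T,&
\hat x_{s+1}&=A\hat x_s+Bu_s+\xi_s,
\end{aligned}
\end{equation}
where $\xi_s\sim\Ncal(0,N_s)$ given $\Ical_s$. For fixed $\Sigma_0$, the matrices $\Pi_s$ and $N_s$ are rational functions of $u_0,\dots,u_s$. They are bounded, since $\Sigma_s$ is dominated by the covariance obtained without measurements. We write $\Ucal_t^\star(\hat x,\Sigma)$ for the set of optimal inputs at time $t$ when $(\hat x_t,\Sigma_t)=(\hat x,\Sigma)$.

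\section{Main Results}
We begin by saying what counts as a formula.

\begin{definition}[Closed form]\label{def:cf}
Start from the semialgebraic sets, the graph of $\exp$, and the graphs over compact cubes of functions analytic near those cubes. A set is \emph{definable in $\Ran$} if it is obtained from these by finitely many Boolean operations, Cartesian products and coordinate projections. A map $\mu:\R^n\to\R^p$ is of \emph{closed form} if its graph is definable in $\Ran$.
\end{definition}

This allows arbitrary real constants, algebraic functions, $\exp$, $\log$ and $\arctan$. It also allows composition, finitely many cases, implicit equations, and minimization over finitely many variables. For example, it covers finite neural networks with ReLU, sigmoid or $\tanh$ activations. It also covers the belief-space MPC law of~\cite{Cao}, solved exactly with semialgebraic tie-breaking. It does not allow integration.

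The LQG input is $L_s\hat x_s$, where $K_T=Q_T$ and
\begin{equation}\label{eq:Ric}
\begin{aligned}
H_s&=R+B^\T K_{s+1}B,& L_s&=-H_s^{-1}B^\T K_{s+1}A,\\
P_s&=L_s^\T H_sL_s,& K_s&=Q+A^\T\big(K_{s+1}^{-1}+BR^{-1}B^\T\big)^{-1}A.
\end{aligned}
\end{equation}
Put $\bar A_s:=A+BL_s$. Then $L_s=-R^{-1}B^\T K_{s+1}\bar A_s$ and $(I+BR^{-1}B^\T K_{s+1})\bar A_s=A$. Hence $\bar A_s$ is invertible and $L_s$ has range $\Vcal$.

\subsection{Sub-optimality of Affine and Closed-Form Controllers}
As in~\cite{SCJ}, we hold the covariance $\Sigma$ fixed and view the policy as a function of the estimate. The candidate laws $\mu$ below may depend in any way on $\Sigma$ and on the problem data.

\begin{theorem}[No affine law]\label{th:affine}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, $\nu\ge1$, and $t\le T-2$. For every $\Sigma\succ0$ outside a proper algebraic set and almost every $\theta\in\R^n$, every polynomial map $\mu$ satisfies $\mu(r\theta)\notin\Ucal_t^\star(r\theta,\Sigma)$ for all large $r$. In particular, no affine law, and no law with finitely many polynomial pieces, is optimal at time $t$.
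\end{theorem}

The case $\nu=0$ is LQG. So under our assumptions, affine laws are optimal for a set of covariances of positive measure if and only if $C_1=\dots=C_p=0$. One stage earlier, much more is true.

\begin{theorem}[No closed form]\label{th:closed}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, $\nu\ge1$, and $t\le T-3$. Fix $A,B,C_0,\dots,C_p,Q,R,\Sigma_w$. Let $Q_T\succ0$ lie outside a certain proper algebraic set, which is empty if $p=1$ or $\nu=n$. Then almost every $(\theta,\Sigma,\Sigma_z)$ has the following property. For every closed-form map $\mu$ there is an integer $\ell$ such that
\begin{equation}\label{eq:gap}
\operatorname{dist}\big(\mu(r\theta),\,\Ucal_t^\star(r\theta,\Sigma)\big)\ge r^{-\ell}
\qquad\text{for all large }r.
\end{equation}
If $n=m=p=1$, this holds for every $Q_T$, every $\Sigma_z$, almost every $\Sigma$ and every $\theta\ne0$.
\end{theorem}

These theorems are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. In both, the law fails on a set of estimates of infinite measure, however ties between optimal inputs are broken. For fixed past inputs, $\Sigma_0\mapsto\Sigma_t$ is a diffeomorphism onto an open set, so almost every prior covariance leads to a non-exceptional $\Sigma_t$.

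Both ranges of $t$ are sharp. At time $T-1$ the LQG input is optimal. At time $T-2$ the optimal inputs minimize a rational function, so the lexicographically smallest one is semialgebraic.

\subsection{The Optimal Controller at Large Estimates}
For $\theta\in\R^n$, consider the noiseless trajectory $\bar x_t=\theta$, $\bar u_s=L_s\bar x_s$, $\bar x_{s+1}=\bar A_s\bar x_s$, and let
\[
\Theta:=\{\theta:\ \rank c(\bar u_s)=\nu\text{ for }t\le s\le T-2\},\qquad
\Omega:=\{(\theta,\Sigma,\Sigma_z):\ \theta\in\Theta,\ \Sigma,\Sigma_z\succ0\}.
\]
Each map $\theta\mapsto\bar u_s$ is onto $\Vcal$. By Assumption~\ref{as:2}, $\Theta$ is the complement of a proper algebraic set.

\begin{theorem}[Expansion of the optimal input]\label{th:exp}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, $\nu\ge1$, and $t\le T-2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are rational functions $v_k(\theta,\Sigma,\Sigma_z)$, regular on $\Omega$ and computed by the recursion~\eqref{eq:formal}, such that at each point of $\Omega$ and for each $\ell\ge1$,
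\begin{equation}\label{eq:exp}
\sup_{u\in\Ucal^\star_t(r\theta,\Sigma)}\Big|u-rL_t\theta-\sum_{k=1}^{\ell-1}v_kr^{-k}\Big|=O(r^{-\ell})
\qquad(r\to\infty).
\end{equation}
\item For every $\theta\in\Theta$ and $\Sigma_z\succ0$, some $v_k(\theta,\cdot,\Sigma_z)$ is not identically zero.
\item If $t\le T-3$ and $Q_T$ is as in Theorem~\ref{th:closed}, then $\sum_kv_kh^k$ has radius of convergence zero almost everywhere in $\Omega$. If $n=m=p=1$, this holds for every $\Sigma_z$, almost every $\Sigma$ and every $\theta\ne0$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:pa}--\ref{sec:pc}. The divergence has a simple source. The next input is random and sets the gain of the next measurement, and averaging over it brings in the Gaussian moments $(2j-1)!!$. That measurement matters only if one more decision follows, which explains the threshold $T-3$.

\section{Proofs of Main Results}
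Time $t$ with horizon $T$ is time $0$ with horizon $T-t$. We therefore take $t=0$ and $\Sigma_0=\Sigma$ throughout. We first deduce Theorems~\ref{th:affine} and~\ref{th:closed} from Theorem~\ref{th:exp}.

\subsection{Proof of Theorem~\ref{th:affine}}\label{sec:p1}
By Theorem~\ref{th:exp}(b), some $v_k$ is a nonzero rational function of $(\theta,\Sigma)$. So for $\Sigma$ outside a proper algebraic set and almost every $\theta$, there is a least $k$ with $v_k\neq0$. Suppose a polynomial map $\mu$ is optimal at $r_i\theta$, where $r_i\to\infty$. By~\eqref{eq:exp}, the polynomial $\mu(r\theta)-rL_0\theta$ tends to zero along $r_i$, so it vanishes identically. But~\eqref{eq:exp} also gives $r_i^k(\mu(r_i\theta)-r_iL_0\theta)\to v_k\ne0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:closed}}\label{sec:p2}
We use two published facts about $\Ran$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
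\item Every definable subset of $\R$ is a finite union of points and intervals~\cite{DMM94}.
\item If $f:(r_0,\infty)\to\R$ is definable and has an asymptotic expansion $\sum_{k\ge0}f_kr^{-k}$ as $r\to\infty$, then $\sum_kf_kh^k$ has positive radius of convergence (\cite[Corollary~5.5]{DMM97}; see also~\cite[Section~5]{RSS}).
\end{enumerate}
Take a point of $\Omega$ at which the series in Theorem~\ref{th:exp}(c) diverges. Suppose a closed-form $\mu$ violates~\eqref{eq:gap} for every $\ell$. By~\eqref{eq:exp}, for each $\ell$ there is $M_\ell$ such that
\[
\Big\{r>0:\ \Big|\mu(r\theta)-rL_0\theta-\sum_{k=1}^{\ell-1}v_kr^{-k}\Big|\le M_\ell r^{-\ell}\Big\}
\]
is unbounded. This set is definable, so it contains a half-line by (F1). Thus $\mu(r\theta)-rL_0\theta$ has asymptotic expansion $\sum_kv_kr^{-k}$. By (F2), applied to each coordinate, the series converges. This is a contradiction. \qed

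\subsection{Proof of Theorem~\ref{th:exp}(a)}\label{sec:pa}
\paragraph{The dynamic program.}
The usual completion of squares~\cite{Ast} writes~\eqref{eq:cost} as a constant plus $\E\sum_s(u_s-L_sx_s)^\T H_s(u_s-L_sx_s)$. Conditioning on $\Ical_s$ replaces $x_s$ by $\hat x_s$ and adds $\tr(P_s\Sigma_s)$. Up to a constant independent of the policy, the cost is therefore
\[
\E\Big[\sum_{s=0}^{T-1}(u_s-L_s\hat x_s)^\T H_s(u_s-L_s\hat x_s)+G(u_0,\dots,u_{T-2})\Big],
\qquad G:=\sum_{s=0}^{T-2}\tr(\Gamma_s\Pi_s),
\]
where $\Gamma_s:=A^\T P_{s+1}A\succeq0$. Each $\Gamma_s$ is nonzero, because $\Vcal\ne\{0\}$. We keep the past inputs $u_{<s}$ as part of the state. Then $W_{T-1}=G$ and, for $s\le T-2$,
\begin{equation}\label{eq:DP}
\begin{aligned}
\Psi_s(u_{<s},\hat x,v)&=\E\,W_{s+1}\big(u_{<s},\,L_s\hat x+v,\,\bar A_s\hat x+Bv+\xi_s\big),\\
W_s(u_{<s},\hat x)&=\min_v\big\{v^\T H_sv+\Psi_s(u_{<s},\hat x,v)\big\},
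\end{aligned}
\end{equation}
where $\xi_s$ has covariance $N_s(u_{<s},L_s\hat x+v)$. By induction, these functions are continuous with values in $[0,\sup G]$, and the minimizers exist and lie in a fixed closed ball $\mathcal B$ about $0$ of positive radius. The set $\Ucal_0^\star(\hat x,\Sigma)$ consists of the points $L_0\hat x+v$ with $v$ a minimizer for $s=0$.

\paragraph{The filter at infinity.}
\begin{lemma}\label{lem:reg}
Let $\rank c(\bar u)=\nu$. The rational function
\[
F(h,u,\sigma,J,\Sigma_z):=\Big(J+\big(\sigma C_0+c(u)/h\big)^\T\Sigma_z^{-1}\big(\sigma C_0+c(u)/h\big)\Big)^{-1}
\]
is regular and positive semidefinite at every point where $h=0$, $u=\bar u$, $\Sigma_z\succ0$, and $J\succeq0$ is positive definite on $\ker c(\bar u)$.
\end{lemma}
\begin{proof}
Perform column elimination on $c(u)$ using a $\nu\times\nu$ minor that is nonzero at $\bar u$. Since $\nu$ is the maximal rank, this gives a matrix $Z(u)=[Z_1,Z_2]$, regular and invertible at $\bar u$, with $cZ_2\equiv0$ and $cZ_1$ injective at $\bar u$. Put
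\[
Z_h:=[hZ_1,\ Z_2],\qquad
\tilde C:=(\sigma C_0+c/h)Z_h=[cZ_1+h\sigma C_0Z_1,\ \sigma C_0Z_2].
\]
Both are regular, and $F=Z_h(Z_h^\T JZ_h+\tilde C^\T\Sigma_z^{-1}\tilde C)^{-1}Z_h^\T$. At the given point, the matrix being inverted is a sum of two positive semidefinite matrices. If $(\zeta_1,\zeta_2)$ is in its kernel, the first forces $\zeta_2=0$. The second then forces $cZ_1\zeta_1=0$, so $\zeta_1=0$. Hence this matrix is positive definite.
\end{proof}

For $q=(q_0,\dots,q_{T-2})$, let $\hat G(h,q)$ and $\hat N_s(h,q)$ be the values of $G$ and $N_s$ at the inputs $u_s=(\bar u_s+q_s)/h$. At these inputs $\Pi_s=F(h,\bar u_s+q_s,1,\Sigma_s^{-1},\Sigma_z)$ and $\Sigma_{s+1}\succeq\Sigma_w$. By Lemma~\ref{lem:reg} and induction, $\hat G$ and $\hat N_s$ are rational in $(h,q,\theta,\Sigma,\Sigma_z)$ and regular on $\{h=0,\,q=0\}\times\Omega$.

Now put $h=1/r$, and substitute $u_s=\bar u_s/h+a_s$ and $\hat x_s=\bar x_s/h+e$. The recursion~\eqref{eq:DP} keeps its form in the variables $(a,e,v)$. Its data become $\hat G(h,ha)$ and $\hat N_s(h,ha)$, and it starts from $e=0$.

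\paragraph{The formal recursion.}
Let $\omega$ collect whichever of $a,e,v$ are present. Let $\Scal$ be the ring of formal series $\sum_{k\ge0}h^kf_k(\omega)$ in which $f_k$ is a polynomial of degree at most $k$. It contains the Taylor series of $\hat G(h,ha)$ and of the entries of $\hat N_s(h,ha)$. With $E_s:=H_s^{-1}$, define $\widetilde W_{T-1}:=\hat G(h,ha)$ and
\begin{equation}\label{eq:formal}
\begin{aligned}
\widetilde\Psi_s&=\Big[\sum_{j\ge0}\frac1{2^jj!}\big(\tr(\hat N_s(h,ha)\nabla_e^2)\big)^j\,\widetilde W_{s+1}\Big]\big(a_{<s},\,L_se+v,\,\bar A_se+Bv\big),\\
g^{(s)}&=\nabla_v\widetilde\Psi_s\big|_{v=v^{(s)}},\qquad v^{(s)}=-\tfrac12E_sg^{(s)},\\
\widetilde W_s&=\tfrac14\,g^{(s)\T}E_sg^{(s)}+\widetilde\Psi_s\big|_{v=v^{(s)}}.
\end{aligned}
\end{equation}
The sum over $j$ is finite at each order in $h$. Since $\nabla_v\widetilde\Psi_s$ is divisible by $h$, the middle line determines $g^{(s)}$ uniquely, order by order, without any division. All these series have entries in $\Scal$. Write
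\[
g^{(0)}\big|_{e=0}=\sum_{k\ge1}g_kh^k,\qquad v_k:=-\tfrac12H_0^{-1}g_k .
\]
Then $g_k=\mathsf g_k[\hat G,\hat N,E]$, where $\mathsf g_k$ is a polynomial in the entries of the $E_s$ and finitely many Taylor coefficients of $\hat G$ and the $\hat N_s$. In particular, $v_k$ is rational and regular on $\Omega$.

\paragraph{Validity of the expansion.}
The functions $W_s$ need not be differentiable, so we compare values only. Fix a point of $\Omega$, let $\rho:=h(1+|\omega|)$, and let a superscript $<\ell$ denote truncation before $h^\ell$. For a bounded function $f(h,\omega)$ and $\tilde f\in\Scal$, write $f\sim\tilde f$ if
\[
|f-\tilde f^{<\ell}|=O(\rho^\ell)\quad\text{for each $\ell$, uniformly in }h\in(0,1]\text{ and }\omega .
\]
This bound is automatic when $\rho$ is bounded away from zero, so it suffices to check it for small $\rho$. Taylor's theorem gives it for $\hat G(h,ha)$ and $\hat N_s(h,ha)$.

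Assume $W_{s+1}\sim\widetilde W_{s+1}$. Since $N_s$ is bounded, replacing $W_{s+1}$ by $\widetilde W_{s+1}^{<\ell}$ in~\eqref{eq:DP} causes an error $O(h^\ell\E(1+|\omega|+|\xi_s|)^\ell)=O(\rho^\ell)$. The Gaussian average of a polynomial is given exactly by the differential operator in~\eqref{eq:formal}. Truncating $\hat N_s$ and dropping terms of order at least $\ell$ causes another error $O(\rho^\ell)$. Thus $\Psi_s\sim\widetilde\Psi_s$.

For the minimization, let $\omega=(a_{<s},e)$ and let $v$ range over $\mathcal B$. Put
\[
f(v):=v^\T H_sv+\Psi_s,\qquad f^\circ(v):=v^\T H_sv+\widetilde\Psi_s^{<\ell},\qquad v^\circ:=(v^{(s)})^{<\ell}.
\]
On $\mathcal B$ we have $f-f^\circ=O(\rho^\ell)$ and $\nabla^2f^\circ=2H_s+O(\rho)$. Also $v^\circ=O(\rho)$. The formal identities~\eqref{eq:formal} give $\nabla f^\circ(v^\circ)=O(\rho^\ell)$ and $f^\circ(v^\circ)=\widetilde W_s^{<\ell}+O(\rho^\ell)$. For small $\rho$, strong convexity of $f^\circ$ therefore yields
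\[
f(v)\ge f(v^\circ)+\tfrac12(v-v^\circ)^\T H_s(v-v^\circ)-O(\rho^\ell)\qquad(v\in\mathcal B).
\]
Hence $W_s\sim\widetilde W_s$, which closes the induction. Moreover, every minimizer is within $O(\rho^{\ell/2})$ of $v^\circ$. Applying this with $2\ell$ in place of $\ell$, at $s=0$ and $e=0$, proves~\eqref{eq:exp}. \qed

\subsection{Proof of Theorem~\ref{th:exp}(b)}\label{sec:pb}
We first record two properties of $\mathsf g_k$. They hold for arbitrary data $\hat G,\hat N,E$, with $B,L_s,\bar A_s$ held fixed.

\emph{Scaling.} Write $\hat G^\sigma(h,q):=\hat G(\sigma h,q)$, and likewise $\hat N^\sigma$. For $\sigma,\delta>0$,
\begin{equation}\label{eq:scale}
\sigma^{k-1}\,\mathsf g_k[\hat G,\hat N,E]=\delta\,\mathsf g_k\big[\delta^{-1}\hat G^\sigma,\ \sigma^2\hat N^\sigma,\ \delta\sigma^2E\big].
\end{equation}
To see this, substitute $(h,\omega)\mapsto(\sigma h,\omega/\sigma)$ in~\eqref{eq:formal}. Then divide $\widetilde W_s$ and $\widetilde\Psi_s$ by $\delta$, divide $g^{(s)}$ by $\delta\sigma$, and multiply $v^{(s)}$ by $\sigma$. The resulting series solve~\eqref{eq:formal} with the new data.

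\emph{The linear case.} Let $\Phi_s:=L_s\bar A_{s-1}\cdots\bar A_1$ for $s\ge1$, so that $\bar u_s=\Phi_s\bar x_1$. Suppose $E=0$, $\hat N_0=\xi\xi^\T$ for a constant vector $\xi$, and $\hat N_s=0$ for $s\ge1$. Then every $v^{(s)}$ vanishes, and~\eqref{eq:formal} reduces to a single Gaussian average:
\begin{equation}\label{eq:linear}
\sum_k\mathsf g_kh^k=\sum_{i\ge0}(2i-1)!!\,h^{2i+1}\,[\tau^{2i}]\,
\nabla_v\hat G\big(h,\,v,\,\Phi_1(Bv+\tau\xi),\dots,\Phi_{T-2}(Bv+\tau\xi)\big)\Big|_{v=0}.
\end{equation}

Below, limits and $O$-terms in $\sigma$ refer to each Taylor coefficient in $(h,q)$. They are justified by joint regularity in $(\sigma,h,q)$ at the origin.

Fix $\theta$ and $\Sigma_z$, and suppose that every $g_k$ vanishes for all $\Sigma\succ0$. Take $\Sigma=\sigma^2S$ with $S\succ0$. At the inputs $(\bar u+q)/(\sigma h)$,
\[
\Pi_0=\sigma^2F(h,\bar u_0+q_0,\sigma,S^{-1},\Sigma_z)=\sigma^2X_S+O(\sigma^3),\qquad
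X_S:=F(h,\bar u_0+q_0,0,S^{-1},\Sigma_z).
\]
By Lemma~\ref{lem:reg}, $\hat G$ and the $\hat N_s$ with $s\ge1$ are functions of $(h,q_1,\dots,q_{T-2},\Pi_0)$ that are regular at the origin. Let the symmetric matrix $\Lambda(q)$ be the gradient of $\hat G$ with respect to $\Pi_0$, at $h=0$ and $\Pi_0=0$. Each $\Pi_s$ is nondecreasing in $\Pi_0$, so $\Lambda(0)\succeq\Gamma_0\ne0$.

Compare two choices $S$ and $S'$. The functions $\hat G^\sigma$ differ by $\sigma^2\tr(\Lambda(X_S-X_{S'}))+O(\sigma^3)$, and the functions $\hat N^\sigma_s$ differ by $O(\sigma^2)$. Moreover, $\mathsf g_k[\hat G^\sigma,\sigma^2\hat N^\sigma,\sigma^2E]-\mathsf g_k[\hat G^\sigma,0,0]$ is $\sigma^2$ times a polynomial in $\sigma$ and the coefficients of $\hat G^\sigma,\hat N^\sigma$. It therefore changes by $O(\sigma^4)$. Since $\mathsf g_k[\cdot,0,0]$ is linear, \eqref{eq:scale} with $\delta=1$ gives
\[
0=\sigma^2\,\mathsf g_k\big[\tr(\Lambda(X_S-X_{S'})),0,0\big]+O(\sigma^3)\qquad\text{for all }k.
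\]
Apply~\eqref{eq:linear} with $\xi=0$. It shows that the derivative of $\tr(\Lambda X_S)$ in the direction $v=\bar u_0$ does not depend on $S$. This derivative is rational in $h$, so we may evaluate it at $h=1$, where it equals
\[
\tr(\dot\Lambda X)-2\tr\big(\Lambda(0)XVX\big),\qquad
V:=c(\bar u_0)^\T\Sigma_z^{-1}c(\bar u_0)\neq0,\quad X:=(S^{-1}+V)^{-1}.
\]
Here $\dot\Lambda$ is the corresponding derivative of $\Lambda$, which does not involve $S$. As $S$ varies, $X$ fills an open set of symmetric matrices. Hence the quadratic part vanishes for every symmetric $X$. Taking $X=\zeta\zeta^\T$ gives $(\zeta^\T\Lambda(0)\zeta)(\zeta^\T V\zeta)=0$ for all $\zeta$. This is impossible, as both factors are nonzero polynomials. \qed

\subsection{Proof of Theorem~\ref{th:exp}(c)}\label{sec:pc}
The next two lemmas turn convergence on a set of positive measure into a bound that can be tested at extreme parameter values.

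\begin{lemma}\label{lem:deg}
There are an integer $d\ge1$ and a polynomial $D(\theta,\Sigma,\Sigma_z)$ without zeros in $\Omega$ such that $D^kg_k$ is a polynomial of degree at most $dk$ for every $k\ge1$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the product of the reduced denominators of $\hat G$ and of the entries of the $\hat N_s$. By regularity, $D_0:=\Delta|_{h=0,q=0}$ has no zero in $\Omega$. Let $d_0\ge1$ bound the degrees of $\Delta$, $\Delta\hat G$ and $\Delta\hat N_s$. Let $\Rcal_j$ be the space of functions $f/D_0^j$ with $\deg f\le jd_0$. Then $\Rcal_j\subseteq\Rcal_{j+1}$ and $\Rcal_i\Rcal_j\subseteq\Rcal_{i+j}$. From $1/\Delta=\sum_j(D_0-\Delta)^j/D_0^{j+1}$, the Taylor coefficients of $\hat G$ and $\hat N_s$ of order $k$ lie in $\Rcal_{k+1}$.

Call $\sum h^kf_k$ \emph{$i$-tame} if the coefficients of $f_k$ lie in $\Rcal_{ik}$ for all $k\ge1$. The data are $2$-tame, with constant terms in $\Rcal_1$. Suppose $\widetilde W_{s+1}$ is $i$-tame with $i\ge2$. In~\eqref{eq:formal}, a term of $\widetilde W_{s+1}$ of order $k$ is multiplied by at most $k/2$ entries of $\hat N_s$. Hence $\widetilde\Psi_s$ is $(i+1)$-tame. Each coefficient of order $k\ge1$ in $g^{(s)}$ or $\widetilde W_s$ is a real linear combination of products of coefficients of $\widetilde\Psi_s$ whose orders are positive and sum to $k$. So these series are $(i+1)$-tame as well. It follows that $g_k\in\Rcal_{(T+1)k}$, and we take $D=D_0^{T+1}$.
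\end{proof}

\begin{lemma}\label{lem:remez}
Let $f_k$, $k\ge1$, be real polynomials on $\R^{n'}$ of degree at most $dk$. Suppose $\sum_kf_k(\zeta)h^k$ has positive radius of convergence for all $\zeta$ in a set of positive measure. Then there is $M$ such that the absolute values of the coefficients of $f_k$ sum to at most $M^k$ for all $k$.
\end{lemma}
\begin{proof}
For some integer $M_0$, the set $\mathcal E:=\{\zeta:|\zeta|\le M_0,\ |f_k(\zeta)|\le M_0^k\text{ for all }k\}$ has positive measure. The Brudnyi--Ganzburg inequality~\cite{BG} states that, for a convex body $\mathcal K\supseteq\mathcal E$ and a real polynomial $f$,
\[
\sup_{\mathcal K}|f|\le\big(4n'\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal E\big)^{\deg f}\sup_{\mathcal E}|f| .
\]
So $\sup|f_k|$ over $[-M_0,M_0]^{n'}$ grows at most exponentially in $k$. Expanding $f_k$ in products of Chebyshev polynomials gives the same for its coefficients.
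\end{proof}

Let $T\ge3$, and suppose that $\sum_kg_kh^k$ has positive radius of convergence on a subset of $\Omega$ of positive measure. The two lemmas give:
\begin{equation}\label{eq:bound}
\text{the coefficients of the polynomial $D^kg_k$ have absolute sum at most $M^k$.}
\end{equation}
From here on $M$ may change from line to line, but it never depends on the order of a coefficient.

\paragraph{Step 1: Choice of direction.}
We want $\theta\in\Theta$ such that $y:=\bar x_1=\bar A_0\theta$ satisfies
\begin{equation}\label{eq:nondeg}
c(R^{-1}B^\T K_1y)A^{-1}y\ne0,\qquad c(L_1y)y\ne0,\qquad L_2Ay\ne0 .
\end{equation}
These are polynomial conditions, so it suffices that each holds for some $y$. The third does, as $L_2\ne0$. If $p=1$, each of the first two expressions is a nonzero linear form in $y$ times a nonzero linear map of $y$. If $\nu=n$, the matrices $c(\cdot)$ in them are injective for almost every $y$. In these two cases no restriction on $Q_T$ is needed.

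In general, choose $u\in\Vcal$ and $y$ with $c(u)A^{-1}y\ne0$. Some symmetric $K$ satisfies $R^{-1}B^\T Ky=u$, so the first expression is a nonzero linear function of $K_1$. The second is a rational function of $K_2$ whose differential at $K_2=0$ is $K\mapsto-c(R^{-1}B^\T KAy)y$. This is nonzero for a suitable $y$, by the same argument. The Riccati map in~\eqref{eq:Ric} is open on the positive definite cone. Hence both expressions are nonzero rational functions of $Q_T$, and they vanish only within a proper algebraic set. This is the set excluded in Theorem~\ref{th:closed}.

Fix such a $\theta$ and put $b:=A^{-1}\bar x_1$. Since $\bar u_0=-R^{-1}B^\T K_1\bar x_1$, the conditions~\eqref{eq:nondeg} become
\begin{equation}\label{eq:nondeg2}
c(\bar u_0)b\ne0,\qquad c(\bar u_1)Ab\ne0,\qquad L_2A^2b\ne0 .
\end{equation}

\paragraph{Step 2: A limit that makes the recursion linear.}
For $\eta>0$ and $\lambda=\sigma^{-2}$, take
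\begin{equation}\label{eq:path}
\Sigma=I+\lambda bb^\T,\qquad\Sigma_z=\lambda\eta I .
\end{equation}
At the inputs $(\bar u+q)/(\sigma h)$ we have $\Pi_s=F(h,\bar u_s+q_s,\sigma,\Sigma_s^{-1},\eta I)$. The matrix $\Sigma^{-1}=I-bb^\T/(\sigma^2+|b|^2)$ is regular at $\sigma=0$. Its value $J_0$ there has kernel $\R b$, so it is positive definite on $\ker c(\bar u_0)$ by~\eqref{eq:nondeg2}. Lemma~\ref{lem:reg} now shows that every $\Pi_s$ is regular at $(\sigma,h,q)=0$.

Let $G_\infty(\kappa,q):=\sum_s\tr(\Gamma_s\Pi_s)$ be computed from the filter
\begin{equation}\label{eq:limfilter}
\Pi_s=\big(J_s+c(u_s)^\T c(u_s)/\kappa\big)^{-1},\qquad
J_{s+1}=(A\Pi_sA^\T+\Sigma_w)^{-1},\qquad u_s=\bar u_s+q_s .
\end{equation}
As $\sigma\to0$,
\[
\hat G^\sigma\to G_\infty(\eta h^2,q),\qquad
\sigma^2\hat N_0^\sigma\to\bar x_1\bar x_1^\T,\qquad
\sigma^2\hat N_s^\sigma\to0\ \ (s\ge1),\qquad\sigma^2E\to0 .
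\]
The function $G_\infty$ is rational. It is analytic at the origin, because $G_\infty(h^2,q)$ is analytic there and even in $h$. Define $\varphi(\kappa,\tau)=\sum_{l,i}\varphi_{l,i}\kappa^l\tau^i$ as the derivative of $G_\infty$ at $\varepsilon=0$ along
\begin{equation}\label{eq:curve}
u_0=(1+\varepsilon)\bar u_0,\qquad u_s=(1+\tau)\bar u_s+\varepsilon\Phi_sB\bar u_0\quad(s\ge1).
\end{equation}
We combine~\eqref{eq:scale} with $\delta=1$, the continuity of $\mathsf g_k$, and~\eqref{eq:linear} with $\xi=\bar x_1$. This gives
\begin{equation}\label{eq:top}
\lim_{\lambda\to\infty}\lambda^{-j}\,\bar u_0^\T g_{2j+1}
=\psi_j(\eta):=\sum_{i+l=j}(2i-1)!!\,\varphi_{l,2i}\,\eta^l .
\end{equation}

\paragraph{Step 3: Convergence forces the even part of $\varphi$ to be a polynomial.}
Substitute~\eqref{eq:path} into $D$ and $D^k\bar u_0^\T g_k$. The results are polynomials in $(\lambda,\eta)$. Since the degrees are $O(k)$, the bound~\eqref{eq:bound} persists. Let $D_*(\eta)\lambda^{d_*}$ be the leading term of $D$ in $\lambda$. By~\eqref{eq:top}, for $k=2j+1$,
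\[
\psi_j(\eta)\,D_*(\eta)^k=[\lambda^{j+kd_*}]\big(D^k\bar u_0^\T g_k\big)
\]
as polynomials in $\eta$. Hence $|\psi_j|\le M^{j+1}$ on a fixed circle about $0$ in $\mathbb C$ that avoids the zeros of $D_*$. Cauchy's estimate gives
\[
|\varphi_{l,2i}|\le M^{i+l+1}/(2i-1)!! .
\]
So for small $\kappa>0$, the Taylor series in $\tau$ of $\varphi(\kappa,\tau)+\varphi(\kappa,-\tau)$ is entire. This function is also rational, so it is a polynomial in $\tau$, of degree bounded independently of $\kappa$. Thus, for some integer $d_1$,
\begin{equation}\label{eq:poly}
\partial_\tau^{d_1}\big(\varphi(\kappa,\tau)+\varphi(\kappa,-\tau)\big)=0 .
\end{equation}
This is an identity of rational functions, so it also holds for large $\kappa$.

\paragraph{Step 4: The even part has a pole.}
We let $\kappa\to\infty$ in~\eqref{eq:limfilter}. We have $\Pi_0/\kappa=(\kappa J_0+c(u_0)^\T c(u_0))^{-1}$. Block inversion along $\R b\oplus b^\perp$ shows that this is regular at $(1/\kappa,q)=0$, and equals $bb^\T/|c(u_0)b|^2$ when $1/\kappa=0$. For $s\ge1$, writing $c=c(u_s)$,
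\[
\Pi_s/\kappa=X-Xc^\T(I+cXc^\T)^{-1}cX,\qquad X:=A(\Pi_{s-1}/\kappa)A^\T+\Sigma_w/\kappa .
\]
By induction, $\Pi_s/\kappa$ is regular at $(1/\kappa,q)=0$, and for $1/\kappa=0$ it equals
\[
\frac{(A^sb)(A^sb)^\T}{Y_s},\qquad Y_s:=\sum_{j=0}^s|c(u_j)A^jb|^2 .
\]
Along~\eqref{eq:curve},
\[
Y_s=\alpha+\gamma_s(1+\tau)^2+2\varepsilon\big(\alpha+\beta_s(1+\tau)\big)+O(\varepsilon^2),
\]
where $\alpha:=|c(\bar u_0)b|^2$, $\gamma_s:=\sum_{j=1}^s|c(\bar u_j)A^jb|^2$, and the $\beta_s$ are real, with $\beta_0=\gamma_0=0$. Setting $\pi_s:=(A^sb)^\T\Gamma_sA^sb\ge0$, we obtain
\begin{equation}\label{eq:phistar}
\varphi_*(\tau):=\lim_{\kappa\to\infty}\frac{\varphi(\kappa,\tau)}{\kappa}
=-2\sum_{s=0}^{T-2}\pi_s\,\frac{\alpha+\beta_s(1+\tau)}{\big(\alpha+\gamma_s(1+\tau)^2\big)^2}.
\end{equation}
By regularity, \eqref{eq:poly} passes to this limit near $\tau=0$. So $\varphi_*(\tau)+\varphi_*(-\tau)$ is a polynomial.

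The term $s=1$ is present in~\eqref{eq:phistar} because $T\ge3$, and~\eqref{eq:nondeg2} gives $\alpha,\gamma_1,\pi_1>0$. Consider $\tau_0:=-1+\mathrm i\sqrt{\alpha/\gamma_1}$. Only the terms with $\gamma_s=\gamma_1$ can be singular at $\tau_0$, and they share a denominator. The sum of their numerators at $\tau_0$ has real part $\alpha\sum_{s:\gamma_s=\gamma_1}\pi_s>0$. So $\varphi_*$ has a pole at $\tau_0$. All poles of $\varphi_*$ have real part $-1$, so $\varphi_*(-\tau)$ has no pole at $\tau_0$. Hence $\varphi_*(\tau)+\varphi_*(-\tau)$ is not a polynomial. This contradiction proves the first assertion of (c).

\paragraph{Step 5: Scalar systems.}
Let $n=m=p=1$ and fix $\Sigma_z$. Uniqueness of the expansion~\eqref{eq:exp} and rationality give $g_k(\theta)=\theta^{-k}g_k(1)$, so we may take $\theta=1$. Put $\Sigma=\lambda=\sigma^{-2}$. At the inputs $(\bar u+q)/(\sigma h)$,
\[
\sigma^{-2}\Pi_s=\frac{h^2\Sigma_z}{\sigma^2h^2\Sigma_z/\Sigma_s+\big(\sigma hC_0+C_1(\bar u_s+q_s)\big)^2}
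\ \longrightarrow\ \frac{h^2\Sigma_z}{C_1^2(\bar u_s+q_s)^2}.
\]
Also $\sigma^2\hat N_0^\sigma\to A^2$, and $\sigma^2\hat N_s^\sigma\to0$ for $s\ge1$. We apply~\eqref{eq:scale} with $\delta=\sigma^2$, and~\eqref{eq:linear} with $\xi=A$. For $j\ge1$ this gives
\[
\lim_{\lambda\to\infty}\lambda^{-j}g_{2j+3}
=-\frac{2B\Sigma_z}{C_1^2\bar A_0^3}\Big(\sum_{s=1}^{T-2}\frac{\Gamma_s}{\Phi_s^2}\Big)
\binom{2j+2}{2}\Big(\frac A{\bar A_0}\Big)^{2j}(2j-1)!! ,
\]
which grows faster than exponentially. Suppose the series converged for a set of $\Sigma$ of positive measure. Lemmas~\ref{lem:deg} and~\ref{lem:remez}, in the single variable $\Sigma$, would then give~\eqref{eq:bound}. As in Step~3, these limits would be at most $M^{j+1}$ in absolute value, a contradiction. \qed

\section{Examples}
\subsection{Scalar Example}
For scalar systems, $\hat G=h^2\Sigma_zC_1^{-2}\sum_s\Gamma_s(\bar u_s+q_s)^{-2}+O(h^3)$. The recursion~\eqref{eq:formal} then gives, for every $T\ge2$ and every $\Sigma_0>0$,
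\[
u_0^\star=L_0\hat x_0+\frac{\Sigma_z}{C_1^2H_0}
\Big(\frac{\Gamma_0}{L_0^3}+\frac B{\bar A_0^3}\sum_{s=1}^{T-2}\frac{\Gamma_s}{\Phi_s^2}\Big)\frac1{\hat x_0^3}+O(\hat x_0^{-4})
\qquad(|\hat x_0|\to\infty).
\]
For $T=2$ the correction is nonzero, which recovers the case proved in~\cite{SCJ}. With $A=B=C_1=Q=Q_T=R=\Sigma_z=1$, the first two terms are
\[
-\tfrac35\hat x_0-\tfrac{25}{27}\hat x_0^{-3}\quad(T=2),\qquad\qquad
-\tfrac8{13}\hat x_0+\tfrac{72839}{9216}\hat x_0^{-3}\quad(T=3).
\]
With two decisions, the optimal input is larger in magnitude than the LQG input, which sharpens the current measurement. With three it is smaller, which leaves a larger input for the next measurement.

\subsection{The Exceptional Sets and the Rank Condition}
Exceptional covariances do occur. Take $n=2$, $m=p=1$, $A=I$, $B=(1,0)^\T$ and $C(u)=(0,u)$, with diagonal cost and noise matrices. Both assumptions hold. For diagonal $\Sigma$, the sensor says nothing about the controlled coordinate, so $G$ is constant and the LQG law is optimal.

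The rank condition in Assumption~\ref{as:2} cannot simply be dropped either. The decomposition $\R^p=\Vcal\oplus\ker B$ is orthogonal for every $H_s$. If $c$ vanishes on $\Vcal$, then $G$ depends only on the components of the inputs in $\ker B$. These can be scheduled in advance, as in~\cite{MPD}, and an affine law is optimal. If $A$ is invertible and $\min(m,n)=1$, this is the only way for Assumption~\ref{as:2} to fail. For such systems, affine laws are therefore optimal for almost every covariance if and only if $c$ vanishes on $\Vcal$.

\section{Conclusion and Discussion}
For typical problems with bilinear observations, the optimal policy is linear at the last stage, semialgebraic but not affine one stage earlier, and not of closed form at any stage before that. It can still be computed to every order at large estimates, although the resulting series diverges.

Several questions remain. Theorem~\ref{th:closed} holds for almost all data and does not identify the exceptional set. It does not exclude formulas with integrals, such as~\eqref{eq:DP} itself. It concerns exact optimality, and leaves open how the excess cost of a formula decreases with its size. Singular state matrices and infinite horizons are also not covered.

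\end{document}
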